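# THE LIMITS OF ADAPTATION TO HIGH SPATIAL INHOMOGENEITY: A TWO-THIRDS LAW FOR COORDINATEWISE LOCAL BANDWIDTHS IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how closely an estimator can approach ideal local smoothing of a bounded function of three or more variables. The benchmark is a local polynomial estimator, local linear for example, with one bandwidth for each coordinate. At each point the bandwidths are chosen, with knowledge of the function, to balance variance against the uniform error of polynomial approximation on the window. Let $R$ denote the resulting integrated risk. No smoothness is assumed, and the function may depend on sample size. We construct an empirical bandwidth rule whose mean integrated squared error is at most $R^{2/3}$, up to logarithmic factors, for every function in a fixed uniform ball. No estimator can guarantee a larger exponent. Both results hold for density estimation, for regression with uniform random design and Normal errors, and in white noise. In white noise we also show that shrinkage in a wavelet basis, or in any other orthonormal basis, can be inconsistent while $R$ converges to zero at a polynomial rate. The bandwidth rule uses an exhaustive search and is not claimed to be computationally efficient.

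**AMS SUBJECT CLASSIFICATION.** Primary 62G07, 62G08; Secondary 62G20.

**SHORT TITLE.** Limits of local adaptivity.

## 1 Introduction

A smoother is spatially adaptive if it does nearly as well as it would have done had it been told the right amount of smoothing at each point. Fan, Hall, Martin and Patil (1993) proposed judging this property on single functions that become more erratic as the sample grows. Their targets were curves of the form

$$f(x)=f_0(x)+\sum_{j=1}^N\gamma_j\{\omega_j(x-x_j)\},\tag{1.1}$$

with frequencies $\omega_j$ depending on the sample size $n$. They showed that wavelet thresholding recovers each episode within a logarithmic factor of the ideal rate. They also showed that an empirical local bandwidth can attain that rate, if the frequencies do not grow too quickly. Two general questions underlie their comparison. How much of the accuracy of the ideal local bandwidth can be had from data, when the target is arbitrarily inhomogeneous? And can wavelets deliver as much as local smoothing?

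For a scalar bandwidth the first question is settled up to a logarithm. The windows at a point are nested, and the method of Lepski (1990) mimics the ideal one within a factor $\log n$. See Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997) and, for cubic windows in several dimensions, Nemirovski (2000). However, an episode in several variables has a separate frequency in each coordinate, and calls for a vector of bandwidths. The windows are then no longer nested.

In this paper we answer both questions for vector bandwidths in every dimension $d\ge3$, for targets with $0\le f\le2$. Let $R_n(f)$ be the integrated risk of ideal local polynomial smoothing, defined at (2.2). We construct a bandwidth rule for which

$$E\int(\hat f-f)^2\le C\{R_n(f)(\log n)^d\}^{2/3}\tag{1.2}$$

for every such $f$. We also prove that no estimator improves on the exponent $2/3$, at any level of ideal risk between a multiple of $n^{-1}(\log n)^2$ and $1$. The exponent depends neither on $d$ nor on the degree of the polynomials.

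In particular, the worst ratio of attainable to ideal risk is $n^{1/3}$, up to logarithms. If the ideal risk is at most a constant multiple of $n^{-a}$ at all sample sizes, where $0<a<1$ and the constant is sufficiently large, the minimax rate is $n^{-2a/(2+a)}$, again up to logarithms.

Nothing like (1.2) holds for wavelet shrinkage, with any positive exponent. In white noise, for any orthonormal basis, there are functions with ideal risk $O\{n^{-1/3}(\log n)^4\}$ on which every shrinkage estimator has risk bounded away from zero. Choosing the primary resolution from the data does not help, nor does choosing the basis from polynomially many candidates. The logarithmic advantage of local smoothing found by Fan *et al.* thus becomes the difference between a polynomial rate and inconsistency.

The exponent $2/3$ comes from the way that thin windows cross. Two windows through a point may both appear to fit well and yet give different values, while their intersection is too small for the data to decide between them. This is what produces the lower bound. But two large windows with a small intersection span a very large box, and inside that box every window of the one shape crosses every window of the other. We show that a bounded number of suitably chosen windows can then settle all disputes between the two shapes throughout the box. There are few very large boxes, so these windows can be learned cheaply.

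Section 2 defines the ideal risk and gives the lower bounds. Section 3 treats wavelet shrinkage, and Section 4 describes the bandwidth rule. Section 5 contains the proofs.

The closest earlier work known to us is that of Kerkyacharian, Lepski and Picard (2001), Goldenshluger and Lepski (2008, 2014) and Lepski (2015). Those authors select vector bandwidths locally, and obtain minimax or nearly minimax rates over anisotropic smoothness classes. They compare two bandwidths through an auxiliary estimator that smooths with both. The bias terms in their inequalities therefore involve values of $f$ outside the window under consideration. Our lower bound shows that some enlargement of the benchmark is unavoidable if only logarithms are to be lost, and (1.2) identifies what is possible without it.

The comparison of estimators with ideal procedures follows Donoho and Johnstone (1994). Donoho (1997) and Chatterjee and Goswami (2021) use benchmarks based on rectangular partitions, and Neumann (2000) treats anisotropy by tensor product wavelets. Devroye and Lugosi (2000) proved a different impossibility result, for univariate variable bandwidths that minimise the actual $L_1$ error. Their benchmark can profit from cancellation in the bias, which ours cannot.

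## 2 Ideal local smoothing and its limits

**2.1 Models and local polynomial estimators.** Let $\mathcal I=[0,1)^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal I)$. Let $\mathcal F$ be the class of Borel functions $f:\mathcal I\to[0,2]$. We consider three models, each of which provides an unbiased estimator $\hat b(\phi)$ of $\langle f,\phi\rangle$.

1. *Density estimation.* We observe a random sample $X_1,\dots,X_n$ from $f$, and $\hat b(\phi)=n^{-1}\sum\phi(X_i)$. In this model $\mathcal F$ is restricted to densities.
2. *Regression.* We observe $X_i$ and $Y_i=f(X_i)+\varepsilon_i$ for $1\le i\le n$. The $X_i$ are uniform on $\mathcal I$, the $\varepsilon_i$ are standard Normal, and all are independent. Here $\hat b(\phi)=n^{-1}\sum Y_i\phi(X_i)$.
3. *White noise.* We observe $dY=f\,dx+n^{-1/2}dZ$, where $Z$ is a Brownian sheet, and $\hat b(\phi)=\int\phi\,dY$.

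Fix an integer $r\ge1$. Let $\mathcal P$ be the space of polynomials of total degree less than $r$, and let $q$ be its dimension. Local linear smoothing is the case $r=2$. Positive constants $c,C,C_1,\dots$ depend only on $d$ and $r$ unless otherwise stated.

A *box* is a product of intervals in $\mathcal I$, and $|B|$ denotes the volume of a box $B$. By rescaling a fixed orthonormal basis of $\mathcal P$ on $\mathcal I$ we obtain a basis $\phi_{B1},\dots,\phi_{Bq}$ that is orthonormal on $B$. It satisfies $\sup_B|\phi_{Bj}|\le A_1|B|^{-1/2}$, where $A_1=A_1(d,r)$. The polynomial fit on $B$ is

$$\hat P_B=\sum_{j=1}^q\hat b(\phi_{Bj}1_B)\,\phi_{Bj}.$$

Put $\beta(B)=\inf_{P\in\mathcal P}\sup_B|f-P|$. The mean of $\hat P_B$ is the projection of $f$ onto $\mathcal P$ in $L^2(B)$. That projection has norm at most $qA_1^2$ in the uniform metric, and so

$$\sup_B|E\hat P_B-f|\le(1+qA_1^2)\,\beta(B).\tag{2.1}$$

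The variance of $\hat P_B(x)$ is at most $C(n|B|)^{-1}$ for $x\in B$.

**2.2 The ideal risk.** For a bandwidth vector $h\in(0,1]^d$, the window at $x$ is

$$B(x,h)=\{y\in\mathcal I:|y_i-x_i|<h_i\text{ for all }i\}.$$

For real $m\ge1$ define

$$\rho_m(x)=\inf_h\Big[\beta\{B(x,h)\}^2+(mh_1\cdots h_d)^{-1}\Big],\qquad R_m(f)=\int_{\mathcal I}\rho_m(x)\,dx.\tag{2.2}$$

The function $\rho_m$ is measurable, since $h$ may be restricted to rational vectors and $\beta\{B(x,h)\}$ is lower semicontinuous in $x$.

By (2.1), a statistician who is told the right bandwidths at each point achieves mean integrated squared error at most $CR_n(f)$. We call $R_n(f)$ the *ideal risk*. Since $\beta\le1$ we have $m^{-1}\le\rho_m\le2$. Furthermore,

$$R_n(f)\le R_m(f)\le(n/m)R_n(f)\qquad\text{for }1\le m\le n.\tag{2.3}$$

Let $\mathcal G(a,L)$ be the class of $f\in\mathcal F$ such that $R_m(f)\le Lm^{-a}$ for all $m\ge1$. This class does not depend on sample size.

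**2.3 Lower bounds for arbitrary estimators.** In our first result the infima extend over all estimators, whether or not they are based on smoothing.

**Theorem 2.1.** *Let $d\ge3$, and assume any one of the three models.*

*(i) There exist $c,C_1>0$ such that, for $n\ge3$ and $C_1n^{-1}(\log n)^2\le R\le1$,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal F:\,R_n(f)\le R}E\|\tilde f-f\|^2\ge c\,\{R/(\log n)^2\}^{2/3}.$$

*(ii) For each $0<a<1$ there exists $L_0$ such that, for $L\ge L_0$ and all sufficiently large $n$,*

$$\inf_{\tilde f}\ \sup_{f\in\mathcal G(a,L)}E\|\tilde f-f\|^2\ge c\,n^{-2a/(2+a)}.$$

The functions responsible are easy to picture. Take a wall of thickness $w$, on which $f$ is high, in a background where $f$ is low. Mark on the wall a strip of width $w$, divide the strip into cells of volume about $n^{-1}$, and punch out half of the cells. The data cannot reliably tell which cells were removed. Every estimator therefore incurs an error of order $w^2$, the volume of the strip.

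The ideal smoother does much better. At a hole it uses a long window that passes through the hole, perpendicular to the wall. At an intact cell it uses a long window lying within the wall. Either window is about $w^{-1}$ times as large as the cell, so the ideal risk is about $w^3$.

These functions are multivariate versions of (1.1), with step functions for the baseline and profiles, and with a growing number of episodes. Theorem 2.1 applies a fortiori to more powerful benchmarks, such as those that may also rotate the windows.

## 3 Wavelet shrinkage in several dimensions

Let $\mathcal L$ be a collection of orthonormal bases of $L^2(\mathcal I)$. We call $\tilde f$ a *shrinkage estimator based on $\mathcal L$* if

$$\tilde f=\sum_{e\in\mathcal B}t_e\,\hat b(e)\,e,$$

where the basis $\mathcal B\in\mathcal L$ and the weights $t_e\ge0$ may depend on the data in any way. This includes hard, soft and block thresholding, in isotropic or tensor product wavelet bases. It also includes choice of the primary resolution level according to location, which is the remedy discussed by Fan *et al.* (1993). It does not include averages of estimators over several bases.

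**Theorem 3.1.** *Assume the white noise model, and let $d\ge3$ and $\lambda>0$. For all sufficiently large $n$, and any collection $\mathcal L$ of at most $n^\lambda$ orthonormal bases, there exists $f\in\mathcal F$ with*

$$R_n(f)\le Cn^{-1/3}(\log n)^4\tag{3.1}$$

*such that $E\|\tilde f-f\|^2\ge c$ for every shrinkage estimator based on $\mathcal L$. If $d\ge\ell^2$ for an integer $\ell\ge2$, the right-hand side of (3.1) may be replaced by $Cn^{-1+1/\ell}(\log n)^{2\ell}$. The constants may depend on $\lambda$.*

For (3.1) we use the majority vote of three rapidly varying sign patterns, one in each coordinate. At every point two of the signs agree, and a local smoother may average freely in the third direction. However, the vote is correlated with the product of all three patterns, and that product is spread thinly over any basis fixed in advance.

## 4 Locally adaptive polynomial methods

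**4.1 The bandwidth rule.** Split the data into two independent parts, giving estimators $\hat b_1$ and $\hat b_2$. In the first two models the parts have sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In the third they are $Y\pm n^{-1/2}Z'$, where $Z'$ is a simulated independent Brownian sheet. From now on the fits $\hat P_B$ are computed from $\hat b_1$. Let $n\ge3$, put $\delta=(n^{-1}\log n)^{1/2}$, and let $A=A(d,r)$ be the constant given at (5.7).

A *dyadic box* is a product of half-open dyadic intervals. Its *shape* is its vector of side lengths. The box and its shape have *order* $k$ if the volume is $2^{-k}$. Let $D_h(x)$ be the dyadic box of shape $h$ that contains $x$.

For two shapes $h,h'$ of order $k$, write

$$D=D_h(x),\qquad D'=D_{h'}(x),\qquad J=D_{h\vee h'}(x),$$

where $\vee$ denotes the coordinatewise maximum. Then $D\cap D'$ is a dyadic box, and

$$|D\cap D'|\,|J|=4^{-k}.\tag{4.1}$$

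Let $S$ be a power of two with $1\le S\le\delta^{-2}$. Put $\epsilon_k=(S2^k)^{1/2}\delta$, and let $K$ be the largest $k$ with $\epsilon_k\le1$. Call an ordered pair $(h,h')$ of shapes of order $k\le K$ *overlapping* if $|D\cap D'|\ge2^{-k}/S$, and *crossing* otherwise. This does not depend on $x$.

A *witness system* $\mathcal W$ specifies, for each crossing pair $(h,h')$ and each dyadic box $J$ of shape $h\vee h'$, a set $\mathcal W(h,h',J)$ of at most $2q$ dyadic boxes of shape $h'$ inside $J$. The set may be empty. Let $M_S$ be the number of witness systems. Given $S$ and $\mathcal W$, we construct an estimator in two steps.

*Choice of shape.* Say that a shape $h$ of order $k$ is *accepted at $x$* if the following holds for every $h'$ of order $k$. If $(h,h')$ is overlapping, then

$$|\hat P_D(x)-\hat P_{D\cap D'}(x)|\le6A\epsilon_k.\tag{4.2}$$

If $(h,h')$ is crossing, then

$$\sup_{D\cap W}|\hat P_D-\hat P_W|\le6A\epsilon_k\quad\text{for all }W\in\mathcal W(h,h',J).\tag{4.3}$$

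Put $g_k(x)=\hat P_{D_h(x)}(x)$, where $h$ is the first accepted shape of order $k$ in lexicographic order. If none is accepted, use the first shape of that order.

*Choice of volume.* This step is Lepski's method. Let $\hat k(x)$ be the least $k\in\{0,\dots,K\}$ such that

$$|g_k(x)-g_l(x)|\le30qA\epsilon_l\quad\text{for all }k<l\le K.\tag{4.4}$$

Let $\hat f_{S,\mathcal W}(x)$ equal $g_{\hat k(x)}(x)$, truncated to $[0,2]$.

Finally we use the second part of the data to choose $S$ and $\mathcal W$. Put $\Lambda_S=\log(nM_S)$, and let $\hat f$ be the estimator $\hat f_{S,\mathcal W}$ that minimises

$$\|\hat f_{S,\mathcal W}\|^2-2\hat b_2(\hat f_{S,\mathcal W})+A\Lambda_S/n,\tag{4.5}$$

with ties broken in a fixed order. Thus $\hat f(x)$ is a truncated polynomial fit on an empirically chosen window containing $x$. The choice is not purely local, because the witnesses in (4.3) need not contain $x$ and are selected globally.

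**4.2 Accuracy of the rule.** Our main result compares $\hat f$ with the ideal smoother at all sample sizes simultaneously.

**Theorem 4.1.** *Let $d\ge1$, and assume any one of the three models. For all $n\ge3$ and all $f\in\mathcal F$,*

$$E\|\hat f-f\|^2\le C\inf_{m\ge1}\Big\{R_m(f)+(m/n)^2(\log n)^{2d}\Big\}.\tag{4.6}$$

The square in the last term is the essential feature. Apart from logarithms, there are about $m$ dyadic boxes of volume at least $m^{-1}$. Learning separately whether each is usable would cost $m/n$, and would lead only to the exponent $1/2$ in (1.2). By (4.1), witnesses are needed for only about $m^2/n$ boxes $J$, and learning them costs $(m/n)^2$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, and for all sufficiently large $n$, inequality (1.2) holds for every $f\in\mathcal F$. Moreover, for $0<a<1$ and $L\ge1$,*

$$\sup_{f\in\mathcal G(a,L)}E\|\hat f-f\|^2\le CL\{n^{-1}(\log n)^d\}^{2a/(2+a)}.$$

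*Hence, when $d\ge3$, the single estimator $\hat f$ attains both lower bounds of Theorem 2.1 up to logarithmic factors.*

On the functions satisfying (3.1), for which all shrinkage estimators based on $\mathcal L$ are inconsistent, $\hat f$ has risk at most $n^{-2/9}$ times a power of $\log n$.

We have not determined the exact powers of $\log n$, nor whether (4.6) can be achieved in polynomial time. We make no claim of sharpness for $d\le2$. The upper bounds concern windows with sides parallel to the axes.

## 5 Proofs

**Proof of Theorem 2.1.** We begin with a bound on the ideal risk of step functions. For an integer $\ell\ge1$, put $\chi_\ell(t)=1$ when $0<t\le1$, and $\chi_\ell(t)=t^{-1}(1+\log t)^\ell$ when $t>1$.

**Lemma 5.1.** *Suppose that, after a permutation of coordinates, $f\in\mathcal F$ is constant on a box $B=B_1\times[0,1)^{d-\ell}$, where $B_1$ is $\ell$-dimensional. Then for every box $G=B_1\times G_2$ and every $m\ge1$,*

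$$\int_G\rho_m\le2^\ell|G|\,\chi_\ell(m|B|).$$

**Proof of Lemma 5.1.** Let $x$ be uniformly distributed on $G$. For $i\le\ell$, let $h_i$ be the distance from $x_i$ to the nearer end of the $i$th side of $B$. For $i>\ell$ let $h_i=1$. Then $B(x,h)\subset B$, and

$$h_1\cdots h_d=2^{-\ell}|B|\,U_1\cdots U_\ell,$$

where the $U_i$ are independent and uniform on $(0,1)$. Put $t=m|B|$. Since $\rho_m\le2$,

$$\rho_m(x)\le2^\ell\min\{1,(tU_1\cdots U_\ell)^{-1}\}.$$

This proves the lemma if $t\le1$. If $t>1$, the minimum is at most $t^{-1}\prod_i\max(U_i,t^{-1})^{-1}$, whose expectation is $t^{-1}(1+\log t)^\ell$. □

Now let $n^{-1/3}\le w\le\frac12$. Put $N=\lceil nw^2\rceil$, so that $nw^2\le N\le2nw^2$, and put $H=[\frac14,\frac14+w)$. Let $\psi=1_{[0,1/2)}-1_{[1/2,1)}$, and for $\xi\in\{-1,1\}^N$ define

$$s_\xi(t)=\sum_{j=1}^N\xi_j\,\psi(Nt-j+1).\tag{5.1}$$

This function takes each of the values $\pm1$ on half of $[0,1)$. Let $Q_\xi$ be the set $\{x\in\mathcal I:x_1\in H\}$ with the points satisfying both $x_2\in H$ and $s_\xi(x_3)=-1$ removed. Its volume is $w-w^2/2$. Therefore

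$$f_\xi=1-\tfrac12(w-w^2/2)+\tfrac12\,1_{Q_\xi}$$

is a density with values in $[\frac34,\frac32]$.

We first bound the risk of an arbitrary estimator from below. If $\Delta$ denotes Hamming distance, then

$$\|f_\xi-f_{\xi'}\|^2=\frac{w^2}{4N}\,\Delta(\xi,\xi').$$

In each model, the Kullback–Leibler divergence between the corresponding laws of the data is at most $\frac43n\|f_\xi-f_{\xi'}\|^2$. This is less than $\frac12$ when $\Delta(\xi,\xi')=1$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that under this condition every estimator $\hat\xi$ satisfies $\max_\xi E_\xi\Delta(\hat\xi,\xi)\ge N/4$.

Given $\tilde f$, let $f_{\hat\xi}$ be a member of the family nearest to it. Then $\|f_{\hat\xi}-f_\xi\|\le2\|\tilde f-f_\xi\|$, whence

$$\max_\xi E_\xi\|\tilde f-f_\xi\|^2\ge w^2/64.\tag{5.2}$$

Next we bound the ideal risk, using Lemma 5.1 with $\ell=2$. The complement of the column $\{x_1\in H,\ x_2\in H\}$ is the union of four boxes on which $f_\xi$ is constant. Two have $x_1\notin H$, and two have $x_1\in H$ and $x_2\notin H$. Taking $G=B$, we see that each contributes at most $4m^{-1}(1+\log m)^2$ to $R_m(f_\xi)$.

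The column is the union of $2N$ cells $H\times H\times T$, where $T$ is an interval of length $(2N)^{-1}$ on which $s_\xi$ is constant. Here we suppress the last $d-3$ coordinates. If $s_\xi=1$ on $T$, then $f_\xi$ is constant on $H\times[0,1)\times T$. If $s_\xi=-1$ on $T$, it is constant on $[0,1)\times H\times T$. Both boxes have volume $w/(2N)$, which is at least $(4nw)^{-1}$. Therefore, for all $m\ge1$,

$$R_m(f_\xi)\le16m^{-1}(1+\log m)^2+4w^2\chi_2\{mw/(2N)\}.\tag{5.3}$$

Take $m=n$. Since $w^3\ge n^{-1}$, (5.3) gives $R_n(f_\xi)\le C_1w^3(\log n)^2$, where we may assume $C_1\ge8$. For $R$ as in (i), the choice

$$w=[R/\{C_1(\log n)^2\}]^{1/3}$$

lies in $[n^{-1/3},\frac12]$. Part (i) now follows from (5.2).

For (ii), observe that $\chi_2(t)\le C(a)t^{-a}$ for all $t>0$. Hence (5.3) yields

$$R_m(f_\xi)\le C'(a)\,m^{-a}(1+w^{2+a}n^a)\qquad\text{for all }m\ge1.$$

Take $w=n^{-a/(2+a)}$, which lies in $[n^{-1/3},\frac12]$ for large $n$. Then every $f_\xi$ belongs to $\mathcal G\{a,2C'(a)\}$, and (ii) follows from (5.2). □

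**Proof of Theorem 3.1.** We need a function $\Phi:\{-1,1\}^\nu\to\{-1,1\}$, with $\nu\le d$, that has two properties.

(a) At every argument, some $\ell$ of the coordinates determine the value of $\Phi$.

(b) The coefficient of $y_1\cdots y_\nu$ in the multilinear expansion of $\Phi$ is nonzero. We denote it by $2\kappa$.

Standard examples from Boolean complexity serve; see Buhrman and de Wolf (2002). The majority function $\frac12(y_1+y_2+y_3-y_1y_2y_3)$ has $(\nu,\ell)=(3,2)$.

For $\nu=\ell^2$, divide the variables into $\ell$ groups of size $\ell$, and let $\Phi=1$ exactly when some group consists entirely of ones. The value $1$ is determined by one group, and the value $-1$ by one variable from each group. Property (b) is visible from the formula

$$\Phi=1-2\prod_{i=1}^\ell\Big\{1-\prod_{j=1}^\ell\frac{1+y_{ij}}2\Big\}.$$

Put $N=\lceil C_2n^{1/\nu}\log n\rceil$, with $C_2$ to be chosen. Let $s_1,\dots,s_\nu$ be functions of the form (5.1), with independent uniformly distributed signs. Define

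$$f(x)=1+\tfrac12\Phi\{s_1(x_1),\dots,s_\nu(x_\nu)\},\qquad g(x)=\prod_{i=1}^\nu s_i(x_i).$$

For every choice of signs we have $\|g\|=1$, $\|f\|^2\le\frac94$ and $\langle f,g\rangle=\kappa$.

Divide $\mathcal I$ into cells of side $(2N)^{-1}$ in each of the first $\nu$ coordinates. By (a), Lemma 5.1 applies to each cell with $|B|=(2N)^{-\ell}$. Consequently

$$R_n(f)\le Cn^{-1}N^\ell(\log n)^\ell\le C'n^{-1+\ell/\nu}(\log n)^{2\ell},$$

which gives both of the asserted bounds on the ideal risk.

Next we choose the signs so that $g$ is nearly orthogonal to every basis element. Moment bounds are used for a similar purpose by Elbrächter and Petersen (2026). We may write $g$ as $N^{-\nu/2}$ times a sum of orthonormal functions, whose coefficients are distinct products of $\nu$ signs. Thus, for a unit vector $e$, $\langle g,e\rangle$ is a polynomial of degree at most $\nu$ in the signs, and

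$$\sigma_e^2=E\langle g,e\rangle^2\le N^{-\nu}.$$

The sum of $\sigma_e^2$ over any orthonormal basis equals $1$. The Bonami inequality (O'Donnell 2014, Theorem 9.21) gives $E\langle g,e\rangle^{2k}\le(2k)^{\nu k}\sigma_e^{2k}$ for integers $k\ge1$.

Put $\tau=|\kappa|/(5n^{1/2})$ and $k=\lceil\log n\rceil$. By Markov's inequality, the probability that $|\langle g,e\rangle|>\tau$ for some element of some basis in $\mathcal L$ is at most

$$n^\lambda N^\nu\{(2k/N)^\nu\tau^{-2}\}^k.$$

Choose $C_2$ so large that the quantity in braces is at most $\exp(-\lambda-3)$. For large $n$ we have $N^\nu\le n^2$, and the probability is at most $n^{-1}$. We may therefore fix signs for which $|\langle g,e\rangle|\le\tau$ for all these elements.

Fix $\mathcal B\in\mathcal L$. Put $\theta_e=\langle f,e\rangle$, and let $\mathcal B_0$ consist of those $e\in\mathcal B$ with $|\theta_e|\le n^{-1/2}$. Then

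$$\sum_{e\in\mathcal B\setminus\mathcal B_0}|\theta_e\langle g,e\rangle|\le\tau n^{1/2}\|f\|^2\le|\kappa|/2.$$

Since $\sum_{\mathcal B}\theta_e\langle g,e\rangle=\kappa$, the Cauchy–Schwarz inequality gives

$$\sum_{e\in\mathcal B_0}\theta_e^2\ge\kappa^2/4.\tag{5.4}$$

Whatever its weights, a shrinkage estimator that uses $\mathcal B$ has loss at least

$$V_{\mathcal B}=\sum_{e\in\mathcal B_0}\theta_e^2\,1\{\theta_e\hat b(e)\le0\}.$$

The variables $\hat b(e)$ are independent $N(\theta_e,n^{-1})$, so each indicator has mean at least $\frac18$. By (5.4), $EV_{\mathcal B}\ge\kappa^2/32$. Also $\sum_{\mathcal B_0}\theta_e^4\le9/(4n)$, and Hoeffding's inequality yields

$$P(V_{\mathcal B}<\kappa^2/64)\le\exp(-cn).$$

Hence $\min_{\mathcal B\in\mathcal L}V_{\mathcal B}\ge\kappa^2/64$ with probability at least $1-n^\lambda\exp(-cn)$, which proves the theorem. □

**Proof of Theorem 4.1.** The following lemma explains why a bounded number of witnesses is enough. Its maximum determinant device is classical, and is the barycentric spanner construction of Awerbuch and Kleinberg (2008).

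**Lemma 5.2.** *Let $J$ be a dyadic box of shape $h\vee h'$. Let $\mathcal U$ be a nonempty set of dyadic boxes of shape $h'$ inside $J$, and let a polynomial $P_W\in\mathcal P$ be given for each $W\in\mathcal U$. Then there exists $\mathcal U_0\subset\mathcal U$, with at most $2q$ elements, such that*

$$\max_{W\in\mathcal U}\ \sup_{D\cap W}|P-P_W|\le2q\max_{W\in\mathcal U_0}\ \sup_{D\cap W}|P-P_W|$$

*for every dyadic box $D\subset J$ of shape $h$ and every $P\in\mathcal P$.*

**Proof of Lemma 5.2.** Write $x=(u,v)$, where $u$ collects the coordinates for which $h_i>h_i'$. Correspondingly,

$$J=J_1\times J_2,\qquad D=J_1\times V,\qquad W=U_W\times J_2,\qquad D\cap W=U_W\times V.$$

For $W\in\mathcal U$ and $u$ in the closure of $U_W$, form a vector $z(W,u)$ from two blocks. The first lists the monomials in $u$ of degree less than $r$. The second lists the coefficients of the polynomial $v\mapsto P_W(u,v)$. Each block has at most $q$ entries. For each $P$ and $v$ there is a linear functional $\Gamma_{P,v}$, not depending on $(W,u)$, such that

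$$P(u,v)-P_W(u,v)=\Gamma_{P,v}\{z(W,u)\}.\tag{5.5}$$

The vectors $z(W,u)$ form a compact set, spanning a space of some dimension $s$ with $1\le s\le2q$. Choose $s$ of them, say $z(W_j,u_j)$, that maximise the absolute determinant in this space. By Cramer's rule, every $z(W,u)$ is a linear combination of them with coefficients in $[-1,1]$. It follows from (5.5) that

$$|P(u,v)-P_W(u,v)|\le\sum_{j=1}^s|P(u_j,v)-P_{W_j}(u_j,v)|.$$

If $v\in V$, then $(u_j,v)$ lies in the closure of $D\cap W_j$. We may therefore take $\mathcal U_0=\{W_1,\dots,W_s\}$, which depends on neither $D$ nor $P$. □

The proof of the theorem has four steps.

*Step 1: Accuracy of the fits.* There is an absolute constant $A_0$ such that, for bounded $\phi$, $t>0$ and $j=1,2$,

$$P\Big[|\hat b_j(\phi)-\langle f,\phi\rangle|>A_0\big\{\|\phi\|(t/n)^{1/2}+\|\phi\|_\infty\,t/n\big\}\Big]\le2e^{-t}.\tag{5.6}$$

In white noise this is the Normal tail bound. In the other models it is Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Theorem 2.10). Indeed, for $k\ge2$ the $k$th absolute moment of each summand is at most $\|\phi\|^2\|\phi\|_\infty^{k-2}E(2+|\varepsilon|)^k$, where $\varepsilon$ is standard Normal. We take

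$$A=\max\{1+qA_1^2,\ qA_0A_1(2+3A_1),\ 4A_0^2+4A_0\}.\tag{5.7}$$

There are at most $Cn^2$ dyadic boxes $G$ with $|G|\ge\delta^2$. Apply (5.6), with $t=3\log n$, to each $\phi_{Gj}1_G$. Outside an event of probability at most $C/n$, all the corresponding coefficients are estimated with error at most $A_0(2+3A_1)\delta$. By (2.1), there is therefore an event $\mathcal E$, determined by the first part of the data, such that $P(\mathcal E)\ge1-C/n$ and on $\mathcal E$,

$$\sup_G|\hat P_G-f|\le A\{\beta(G)+\delta|G|^{-1/2}\}\quad\text{for all dyadic }G\text{ with }|G|\ge\delta^2.\tag{5.8}$$

*Step 2: Existence of a good witness system.* Fix $S$, and put $m_S=(S\delta^2)^{-1}\ge1$. We shall show that on $\mathcal E$ there is a witness system $\mathcal W$ for which

$$\{\hat f_{S,\mathcal W}(x)-f(x)\}^2\le C\rho_{m_S}(x)\quad\text{for all }x\in\mathcal I.\tag{5.9}$$

Call a dyadic box $D$ of order $k\le K$ *flat* if $\beta(D)\le2\epsilon_k$. Dyadic sub-boxes of a flat box are flat, provided their order is at most $K$. All boxes of order $K$ are flat, since $2\epsilon_K>1$.

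Suppose that $G$ is a dyadic sub-box of a flat box of order $k$, and that $|G|\ge2^{-k}/S$. Then $|G|\ge\delta^2$ and $\delta|G|^{-1/2}\le\epsilon_k$. By (5.8),

$$\sup_G|\hat P_G-f|\le3A\epsilon_k.\tag{5.10}$$

For each crossing pair $(h,h')$ and each $J$, let $\mathcal U$ be the set of flat boxes of shape $h'$ in $J$. If $\mathcal U$ is empty, let $\mathcal W(h,h',J)$ be empty. Otherwise let it be the set $\mathcal U_0$ provided by Lemma 5.2 with $P_W=\hat P_W$. This system has two properties.

First, if $D=D_h(x)$ is flat then $h$ is accepted at $x$. Condition (4.2) follows on applying (5.10) to $D$ and $D\cap D'$. Condition (4.3) follows on applying it to $D$ and to the flat box $W$.

Secondly, suppose that $h$ is accepted at $x$, and that some box $D'=D_{h'}(x)$ of the same order $k$ is flat. Then, whether or not $D=D_h(x)$ is flat,

$$|\hat P_D(x)-f(x)|\le15qA\epsilon_k.\tag{5.11}$$

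If $(h,h')$ is overlapping, this follows from (4.2) and from (5.10) applied to $D\cap D'\subset D'$. If it is crossing, then $D'\in\mathcal U$. Lemma 5.2 and (4.3) give $|\hat P_D(x)-\hat P_{D'}(x)|\le12qA\epsilon_k$, and we apply (5.10) to $D'$.

Let $k(x)$ be the least order of a flat box containing $x$. For each $k$ between $k(x)$ and $K$, some flat box of order $k$ contains $x$. The two properties therefore imply that

$$|g_k(x)-f(x)|\le15qA\epsilon_k\quad\text{for }k(x)\le k\le K.$$

Hence $k(x)$ satisfies (4.4), and so $\hat k(x)\le k(x)$. If this inequality is strict, apply (4.4) with $k=\hat k(x)$ and $l=k(x)$. In either case, since truncation does not increase the error,

$$|\hat f_{S,\mathcal W}(x)-f(x)|\le45qA\epsilon_{k(x)}.\tag{5.12}$$

It remains to compare $\epsilon_{k(x)}$ with the ideal risk. Given any $h\in(0,1]^d$, round each $h_i$ down to a power of two. The dyadic box of that shape containing $x$ lies inside $B(x,h)$, and its order $j$ satisfies $2^j\le2^d(h_1\cdots h_d)^{-1}$.

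Let $k\ge j$ be the least integer with $2\epsilon_k\ge\beta\{B(x,h)\}$. If $k\le K$, a sub-box of order $k$ containing $x$ is flat, and so $k(x)\le k$. If $k>K$, the same inequality is trivial. By the minimality of $k$,

$$\epsilon_{k(x)}^2\le\max\big[\epsilon_j^2,\ \beta\{B(x,h)\}^2\big]\le\beta\{B(x,h)\}^2+2^d(m_Sh_1\cdots h_d)^{-1}.$$

Taking the infimum over $h$, and using (5.12), we obtain (5.9).

*Step 3: The number of witness systems.* There are at most $(k+1)^{d-1}$ shapes of order $k$. For a crossing pair of that order, (4.1) gives $|J|>S2^{-k}$, so there are fewer than $2^k/S$ boxes $J$.

Since $2^K\le m_S\le n$, each set $\mathcal W(h,h',J)$ can be chosen in at most $(n+1)^{2q}$ ways. Consequently

$$\log M_S\le2q\log(n+1)\sum_{k=0}^K(k+1)^{2d-2}\,2^k/S\le C(\log n)^{2d-1}m_S/S.$$

Now $S^{-1}=m_Sn^{-1}\log n$, whence

$$\Lambda_S/n\le n^{-1}\log n+C(m_S/n)^2(\log n)^{2d}.\tag{5.13}$$

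*Step 4: Selection.* This is the usual argument for penalised hold-out; compare Massart (2007). Condition on the first part of the data, and assume that $\mathcal E$ holds. Fix a value $S_*$ of $S$, and let $g_*$ be the corresponding candidate from Step 2. Write $\zeta(\phi)=\hat b_2(\phi)-\langle f,\phi\rangle$.

There are at most $n$ values of $S$, so $\sum_SM_Se^{-\Lambda_S}\le1$. By (5.6), the following holds with conditional probability at least $1-2e^{-t}$, for all candidates $g=\hat f_{S,\mathcal W}$ simultaneously:

$$\begin{aligned}
2|\zeta(g-g_*)|&\le2A_0\|g-g_*\|\{(\Lambda_S+t)/n\}^{1/2}+4A_0(\Lambda_S+t)/n\\
&\le\tfrac14\|g-g_*\|^2+A(\Lambda_S+t)/n\\
&\le\tfrac12\|g-f\|^2+\tfrac12\|g_*-f\|^2+A(\Lambda_S+t)/n.
\end{aligned}$$

If $\hat S$ is the selected value of $S$, then minimisation of (4.5) implies that

$$\|\hat f-f\|^2\le\|g_*-f\|^2+2\zeta(\hat f-g_*)+A(\Lambda_{S_*}-\Lambda_{\hat S})/n.$$

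Combining the two displays we find that, with the same probability,

$$\|\hat f-f\|^2\le3\|g_*-f\|^2+2A(\Lambda_{S_*}+t)/n.$$

Integrate over $t$, and use (5.9) and (5.13). Off $\mathcal E$ the loss is at most $4$. Since $R_{m_S}(f)\ge m_S^{-1}\ge n^{-1}\log n$, we conclude that for every $S$,

$$E\|\hat f-f\|^2\le C\{R_{m_S}(f)+(m_S/n)^2(\log n)^{2d}\}.$$

If $1\le m\le n/\log n$, some $S$ satisfies $m\le m_S<2m$, and then $R_{m_S}(f)\le R_m(f)$. If $m>n/\log n$, the expression in braces in (4.6) is at least $1$, while the loss is at most $4$. This establishes (4.6). □

**Proof of Theorem 4.2.** Take

$$m=n\{R_n(f)/(\log n)^{2d}\}^{1/3}.$$

Since $n^{-1}\le R_n(f)\le2$, we have $1\le m\le n$ for all large $n$, uniformly in $f$. By (2.3), each of the two terms in (4.6) is at most $\{R_n(f)(\log n)^d\}^{2/3}$. This proves (1.2).

For $f\in\mathcal G(a,L)$, take instead $m=\{n/(\log n)^d\}^{2/(2+a)}$. Each term in (4.6) is then at most $L\{n^{-1}(\log n)^d\}^{2a/(2+a)}$. □
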